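# The Length of Local Search in Contrastive Learning: Tight Bounds and Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for contrastive objectives relocates one item at a time so as to satisfy a larger weight of triplet constraints. Yan et al. (2025) showed that, from a specially chosen start, this can take $2^{\Omega(n)}$ moves on $n$ items, and asked whether random initialization avoids such behavior. We determine how far their bound can be improved, and we answer their question negatively. For every dimension $d$, the worst-case number of moves is $n^{\Theta(n\min\{d,n\})}$, for both contrastive and betweenness triplets. On trees it is $n^{\Theta(n)}$. The lower bounds are unconditional and hold for every rule for choosing improving moves. We then construct instances on which, with probability $0.99$ over a random initialization, every improving sequence needs $n^{\Omega(n)}$ moves to reach a local optimum. This holds for contrastive triplets in any fixed dimension, for betweenness on the line, and for trees. In the last two cases it holds for every initialization that ignores the item labels.

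## 1 Introduction

Contrastive learning builds a representation of a dataset from comparisons such as "$x$ resembles $y$ more than $z$". Maximizing the weight of satisfied comparisons is NP-hard, so a natural fallback is to move single items for as long as some move helps.

Yan, Luo, Chatziafratis, Panageas, Shahkar and Stavroulakis (2025) proved that finding a local optimum is PLS-hard, both in Euclidean space and on trees. They also proved CLS-hardness for the continuous Triplet Loss; Vlatakis-Gkaragkounis and Xiong (2026) showed CLS-completeness for large margins. We study the discrete objectives.

**Long improving sequences.** Applied to the Max-Cut instances of Monien and Tscheuschner (2010), the reductions of Yan et al. force $2^{\Omega(n)}$ moves. A move-for-move simulation of Max-Cut cannot give more, since there are only $2^n$ cuts. Trees and embeddings have far more combinatorial types. The examples also appear fragile: Yan et al. observed that local search usually converges quickly on them from a random start, and left open whether this is a general phenomenon.

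> **Motivating Questions:** *How long can local search be forced to run, and how does the answer depend on the dimension? Does a random start help?*

### 1.1 Our contributions

> **Theorem** (Abridged; see Theorems 3.1 and 4.1). *The worst-case number of moves is $n^{\Theta(n\min\{d,n\})}$ in $\mathbb R^d$ and $n^{\Theta(n)}$ on trees, for every pivot rule. For contrastive triplets in fixed dimension, betweenness on the line, and trees, there are instances on which every pivot rule needs $n^{\Omega(n)}$ moves with probability $0.99$ over a random start.*

Thus the logarithm of the worst-case running time grows linearly with the dimension until $d$ reaches $n$. Our instances have polynomial size. Large weights are unavoidable, since unweighted instances converge within $n^3$ moves.

**Earlier lower bounds.** Bounds that hold for every pivot rule go back to Schäffer and Yannakakis (1991). Recent work makes the instances simpler and sparser (Michel and Scott, 2024; Kaznatcheev and Volgering, 2026; see the overview in Cohen et al., 2026). These bounds concern Boolean variables and a designated start.

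For random starts, Michel and Scott show that *some* execution of 3-FLIP for Max-Cut has length $2^{\Omega(\sqrt n)}$, and Arthur and Vassilvitskii (2006) give a superpolynomial bound for Lloyd's method. Horn, Goldberg and Deb (1994) construct functions that slope toward the beginning of a long path. We use this idea too, but must implement it with triplets and protect it from a pivot rule that looks for shortcuts.

**Challenges and proof ideas.** A point in $\mathbb R^d$ can store about $d\log n$ bits, but one move can overwrite all of them. We therefore build counters from pairs of points that must advance in turn. As in the recursive Max-Cut constructions, each level repeatedly restarts the level below and waits for it to finish. Here a level has five points and multiplies the running time by $n^{\Omega(\min\{d,n\})}$.

Like Yan et al., we use heavy constraints to hold special points in place. From a random start, such constraints are also a danger: a point that repairs one gains so much that it may jump straight to its final position. We prevent this with two switches. The first attracts all items to the start of the counter. The second pays a toll when it flips, and can afford the toll only if every item has arrived. The first switch can be turned off only after the second has flipped.

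## 2 Preliminaries

### 2.1 Discrete objectives

An instance consists of $n$ items and triplets $(x,y,z)$ with non-negative weights. The objective is the total weight of satisfied triplets. We study three problems of Yan et al.

> **LocalContrastive-Euclidean.** Items occupy distinct points of $\mathbb R^d$. A triplet is satisfied if $\|x-y\|\le\|x-z\|$.
>
> **LocalBetweenness-Euclidean.** Items occupy distinct points of $\mathbb R^d$. A triplet is satisfied if $\|x-z\|\ge\max\{\|x-y\|,\|y-z\|\}$.
>
> **LocalContrastive-Tree.** Items are the leaves of a rooted binary tree. A triplet is satisfied if some subtree contains $x$ and $y$ but not $z$.

A *move* relocates one item to any other location. An *ascent* is a sequence of strictly improving moves that ends at a local optimum. We write $[P]$ for the indicator of $P$. In formulas, $(x,y,z)$ is the indicator that this triplet is satisfied.

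### 2.2 Priorities and pins

A *score* is a constant plus a rational linear combination of triplet indicators. We specify instances by listing scores in decreasing priority. After clearing denominators, we multiply the scores by decreasing powers of a sufficiently large integer and add them. A move is then improving exactly when it increases the list lexicographically. In particular, *once an initial part of the list attains its lexicographic maximum, it keeps that value.* All our weights have polynomially many bits.

Negative coefficients are removed as follows. On trees, and for betweenness on the line, exactly one of the three triplets $\tau,\tau',\tau''$ on three items holds, so $-\tau=\tau'+\tau''-1$. In the other cases we replace $-(x,y,z)$ by $(x,z,y)-1$, and rely on its value only where exactly one of these two triplets holds. Neither replacement changes which items occur in a score.

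In both Euclidean problems, $(h,z,h')$ holds whenever $z$ lies in the ball with diameter $hh'$, and it implies $\|z-h\|\le\|h'-h\|$. To *pin* $z$, we add this triplet to the top score, with two new helpers $h,h'$ that occur nowhere else. If all pin triplets hold initially, they hold throughout an ascent. The helpers never move, since they have nothing to gain. Starting them close to $z$ therefore confines $z$ to an arbitrarily small ball. We name pinned points by their nominal positions.

## 3 Tight bounds on the length of local search

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $d\ge1$. Let $\bar d=\min\{d,n\}$ for the two Euclidean problems and $\bar d=1$ for trees.*

1. *Every ascent on $n$ items has at most $n^{3\bar dn}$ moves.*
2. *There is an instance on $n$ items, constructible in time $\mathrm{poly}(n)$, and a start from which every ascent has at least $n^{\kappa\bar dn}$ moves.*

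**Proof of part 1.** An ascent never repeats a set of satisfied triplets. There are $(2n-3)!!\le n^n$ trees.

In the Euclidean problems, every configuration is isometric to one in $\mathbb R^{\bar d}$. The satisfied triplets are determined by the signs of the $n^3$ polynomials $\|x-y\|^2-\|x-z\|^2$ in $\ell=\bar dn$ variables. For $m\ge\ell\ge2$, any $m$ polynomials of degree at most two in $\ell$ variables have at most $(100m/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; this form is Theorem 6.2.1 of Matoušek, 2002). This gives at most $(100n^2)^\ell\le n^{3\ell}$ patterns. ∎

We prove part 2 for $d\ge2$ in Section 3.3. For $d=1$ and for trees, it follows from the stronger Theorem 4.1.

### 3.1 A counter with large registers

Fix $N\ge1$ and a positive integer $R\equiv3\pmod4$. Each level $i\in\{1,\dots,N\}$ has two *registers* $u_i,v_i\in\{0,\dots,R\}$ and three *bits* $r_i,f_i,z_i$, standing for "reset", "full" and "zero". In the *initial state*, all registers equal $R$ and all bits equal $0$.

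The counter has the following *rules*, all of which hold initially. Congruences are modulo 4, and the second line applies for $i<N$.

$$
z_i=1\Rightarrow u_i=0,\qquad f_i=1\Rightarrow u_i=R,\qquad f_i=1\Rightarrow v_i=R,
$$
$$
u_{i+1}\equiv2\Rightarrow r_i=1,\qquad u_{i+1}\equiv2\Rightarrow f_i=1,\qquad u_{i+1}\equiv0\Rightarrow z_i=1.
$$

Put $s_i=[u_{i+1}\equiv2\text{ or }3]$ for $i<N$, and $s_N=0$. Let $\pi(u,v)\in\{0,\dots,2R\}$ be any function that vanishes exactly when $u-v\in\{0,1\}$. Define

$$
\begin{aligned}
\psi_{i,3}&=[r_i\ne s_i]+[f_i\ne s_i]+[z_i\ne1-s_i], &\psi_{i,1}&=\pi(u_i,v_i),\\
\psi_{i,2}&=r_i\big([u_i<R]+[v_i<R]\big), &\psi_{i,0}&=u_i+v_i.
\end{aligned}
$$

With $\lambda=2R+1$, the *cost* is

$$
\Psi=\lambda^{4N+4}\cdot\#\{\text{violated rules}\}+\sum_{i,j}\lambda^{4i+j}\psi_{i,j}.
$$

The $\psi_{i,j}$ are digits in base $\lambda$, so costs are compared lexicographically. Moreover, $\Psi$ is an integer combination of terms

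$$
1,\quad x,\quad \pi(u_i,v_i),\quad g(x),\quad b,\quad b\,g(x), \tag{1}
$$

where $x$ is a register, $b$ is a bit, and $g(x)$ is one of $[x=0]$, $[x=R]$ and $[x\equiv a]$.

A *descent* is a sequence of single-variable changes that starts in the initial state, never increases $\Psi$, and ends where no single-variable change decreases $\Psi$. A change may assign any value to its variable.

**Lemma 3.2.** *Every descent has at least $((R+1)/4)^N$ changes.*

**Proof.** The rules hold throughout a descent.

*The final state.* We show by induction on $i$ that $r_i=f_i=s_i$ and $z_i=1-s_i$ at the end. Giving one of these bits its stated value lowers $\psi_{i,3}$ and affects no higher digit. This can violate a rule only by turning $f_i$ or $z_i$ on. Hence $r_i=s_i$, and whichever of $f_i,z_i$ should be off is off.

Suppose $s_i=1$, so $r_i=1$ and $z_i=0$. Setting a register of level $i$ to $R$ violates no rule, because $R\equiv3$. It would lower $\psi_{i,2}$, so $u_i=v_i=R$ already. Then $f_i$ can be turned on, so $f_i=1$.

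Suppose $s_i=0$, so $r_i=f_i=0$ and no rule restricts $v_i$. There would be an improving change in each of the following cases.

- If $\pi(u_i,v_i)>0$, set $v_i$ to $u_i$.
- If $u_i=v_i>0$, decrease $v_i$ by one.
- If $u_i=v_i+1$, decrease $u_i$ by one.

We check that the last change respects the rules. We have $z_i=0$ because $u_i>0$. For $i>1$, a step from residue 3 to 2 requires $r_{i-1}=f_{i-1}=1$, and a step from 1 to 0 requires $z_{i-1}=1$. Both hold by induction. Thus $u_i=v_i=0$, and consequently $z_i=1$.

*Counting.* A *run of level $i$* is a time interval that starts with $u_i=v_i=R$, ends with $u_i=0$, and has $r_i=0$ throughout. The bit $r_i$ can change only to the current value of $s_i$. Hence $r_N$ is always $0$, and the whole descent is a run of level $N$.

During a run of level $i$, changing $u_i$ or $v_i$ affects no digit above $\psi_{i,1}$. Therefore $\pi(u_i,v_i)$ stays zero, and each such change decreases a register by exactly one. In particular, $u_i$ passes monotonically through $R,R-1,\dots,0$.

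Let $i>1$ and $0\le j\le(R-3)/4$. Let $t$ and $t'$ be the first times in the run at which $u_i=4j+2$ and $u_i=4j$. At time $t$, the rules give $r_{i-1}=1$ and $u_{i-1}=v_{i-1}=R$. At time $t'$, they give $u_{i-1}=0$.

While $r_{i-1}=1$, neither of these registers can leave $R$, because $\psi_{i-1,2}$ would increase. So $r_{i-1}$ first turns off at some time $t''\in(t,t']$, with both registers still at $R$. At that time $s_{i-1}=0$. By monotonicity of $u_i$, it remains $0$ until $t'$, and so does $r_{i-1}$. Thus $[t'',t']$ is a run of level $i-1$.

Each run therefore contains $(R+1)/4$ disjoint runs of the level below. A run of level 1 has at least $R$ changes. ∎

### 3.2 The case of rankings

We next encode the counter in a linear order, for use in Section 4. Take one item for each variable, together with $J=2R+3$ *dividers* $\ell_1,\dots,\ell_J$. An item is in *gap* $g$ if exactly $g$ dividers precede it. A ranking is *legal* if $\ell_1<\dots<\ell_J$ and each variable is in one of its allowed gaps:

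- a bit is in gap $0$ for value 1, and in gap $J$ for value 0;
- a register $u_i$ with value $u$ is in gap $2u+1$;
- a register $v_i$ with value $v$ is in gap $2v+2$.

Call $[x<y]$ and $[x<y<z]$ *patterns*. Let $\mathrm{Ill}$ be the sum of all $[\ell_{g+1}<\ell_g]$ and of all $[\ell_g<x<\ell_{g+1}]$ with $g$ forbidden for $x$. For $g\in\{0,J\}$, omit the missing divider. Then $\mathrm{Ill}\ge0$, with equality exactly on legal rankings.

Choose $\pi(u,v)=|2u-2v-1|-1$. This is the number of dividers between the two registers, minus one. On legal rankings, every function of a register $x$ is a combination of the patterns $[x<\ell_g]$. Also $b=[b<\ell_1]$ and $b\,[x<\ell_g]=[b<x<\ell_g]$. By (1), $\Psi$ is a combination of patterns, none of which involves two variables in the same gap.

Moving a divider shifts each item by at most one gap, and no item has two adjacent allowed gaps. Hence *a reinsertion between legal rankings changes at most one variable.* Conversely, every single-variable change can be made by one reinsertion.

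### 3.3 General $d$-dimensional embeddings

**Proof of Theorem 3.1, part 2, for $d\ge2$.** One construction serves both Euclidean problems. Set

$$
N=\lfloor n/20\rfloor,\quad D=\min\{d-1,N\},\quad K=4\lfloor n/200\rfloor,\quad R=K^D-1,\quad \eta=\frac1{20K^D}.
$$

Number the coordinates from $0$, and let $\theta=\sum_{j=1}^DK^{j-1}e_j$. The *ideal position* of a register has the base-$K$ digits of its value in coordinates $1,\dots,D$. Its coordinate $0$ is $0$ for $u_i$ and $1$ for $v_i$, and any other coordinates are zero. Its value is thus its inner product with $\theta$.

Put $\theta'=\theta+e_0$, and let $L$ be large. The ideal position of a bit is $Le_1$ for value 1 and $L\theta'$ for value 0. The scores are as follows.

**Type A (Pin Constraints).** Pin the following points to within $\eta/4$:

- anchors $A_w=Lw$ for $w\in\{e_0,\dots,e_D,\ \theta',\ \theta-\frac12e_0,\ \theta+\frac32e_0\}$;
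- $p_s=s(e_0+\dots+e_D)$ for $s\in\{t-\eta,\ t+\eta,\ t-\frac12\}$ and integers $0\le t<K$;
- $q_t=(t-\frac12)e_1+(R+2)e_0$ for integers $0\le t<K$;
- $q'_t=Ke_1+(t-\frac12-K)e_0$ for $t\in\{1,2,R,R+1\}$;
- the six points used in Type B.

**Type B (Region Constraints).** Add $(-2KDe_0,\ x,\ 2KDe_0)$ for each register $x$. For each bit $b$ and each $w\in\{e_1,\theta'\}$, add $(Lw-e_0/4,\ b,\ Lw+e_0/4)$.

When these scores are maximal, every bit is within distance 1 of an ideal position. The registers and the points $p_s,q_t,q'_t$ lie in a ball whose radius does not depend on $L$. For $x,y$ in this ball and $A$ within distance 1 of an anchor position $Lw$,

$$
\frac{\|A-y\|^2-\|A-x\|^2}{2L}\longrightarrow\langle w,x-y\rangle
$$

uniformly as $L\to\infty$. Choose $L$ so that the error is below $\eta/4$ and $xy$ is the shortest side of the triangle $Axy$. Then, in both problems,

$$
(A,x,y)=\begin{cases}1&\text{if }\langle w,x-y\rangle\ge\eta/4,\\0&\text{if }\langle w,x-y\rangle\le-\eta/4.\end{cases} \tag{2}
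$$

**Type C (Grid Constraints).** Define

$$
S_{j,t}(x)=(A_{e_j},x,p_{t-\eta})+(A_{e_j},p_{t+\eta},x)-1.
$$

This is at most 1. By (2), it equals 1 if $|x_j-t|\le\eta/2$, and 0 if $|x_j-t|\ge2\eta$. For each register $x$, add $\sum_{j=1}^D\sum_{t=0}^{K-1}S_{j,t}(x)$. Also add $S_{0,0}(u_i)$ and $S_{0,1}(v_i)$ for each $i$.

The maximum of this score is attained near the ideal positions. At any maximum, coordinates $0,\dots,D$ of each register are within $2\eta$ of those of a unique ideal position, which defines its value.

**Type D (Counter Constraints).** The last score is $-\Psi$, with $\pi(u,v)=1-[u-v\ge0]+[u-v\ge2]$. To express it with triplets, write $\hat x$ for the ideal position of a register $x$. Then

$$
\begin{aligned}
(A_{e_j},x,p_{t-1/2})&=[\hat x_j\ge t],\\
(A_{\theta'},x,q'_t)&=[\langle\theta',\hat x\rangle\ge t],\\
(b,x,q_t)&=b\,[\hat x_1\ge t],\\
(b,x,q'_t)&=(1-b)\,[\langle\theta',\hat x\rangle\ge t],\\
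(A_{\theta+(k-1/2)e_0},u_i,v_i)&=[u_i-v_i\ge k]\qquad(k=0,2).
\end{aligned}
$$

Indeed, at ideal positions each relevant inner product in (2) has absolute value at least $1/2$. Deviations change it by at most $4\eta\|w\|_1\le1/5$, so the identities hold and there are no ties.

The first identity gives the digits of a register, and hence its value. Since $4\mid K$, the digit $\hat x_1$ determines the residue modulo 4. The thresholds on $\langle\theta',\hat x\rangle$ test for the values $0$ and $R$. Taking $t=0$ in the third identity gives $b$. Thus all terms in (1) are available.

Start with all pin triplets satisfied, and with the variables at distinct points sufficiently close to their ideal positions for the initial state. Types A–C are maximal and remain so. A variable changes value only when its own point moves, and any change of value can be made by one move. Every ascent therefore induces a descent.

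We used at most $5N+3(D+4K+14)\le n$ items; any others occur in no triplet. Lemma 3.2 gives at least $(K^D/4)^N=n^{\Omega(\bar dn)}$ moves. ∎

## 4 Lower bounds from random initialization

A random representation is *exchangeable* if its distribution is invariant under permuting the item labels. Examples are uniform rankings, uniform trees and Yule trees.

**Theorem 4.1.** *Consider either of the following settings.*

- **(a)** *LocalContrastive-Tree, or LocalBetweenness-Euclidean with $d=1$, with any exchangeable start.*
- **(b)** *LocalContrastive-Euclidean in a fixed dimension $d\ge1$, with points drawn independently from a fixed distribution $\mu$ that has a density.*

*There are $\kappa,\gamma>0$ and $n_0$ with the following property. For all integers $k\ge1$ and $n\ge n_0k$, there is an instance on $n$ items, constructible in polynomial time, such that with probability at least $1-e^{-\gamma k}$ every ascent from the random start has at least*

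$$
(n/k)^{\kappa n/k}
$$

*moves. The instance does not depend on the distribution. The constants are absolute, except that in (b), $\gamma$ and $n_0$ may depend on $d$ and $\mu$.*

A large constant $k$ gives $n^{\Omega(n)}$ moves with probability $0.99$, which is tight by Theorem 3.1. With $k=\lfloor\sqrt n\rfloor$, all starts outside an event of probability $e^{-\Omega(\sqrt n)}$ need $n^{\Omega(\sqrt n)}$ moves. Polynomially many restarts therefore do not help either.

The main step is to make the lower bound depend on the initial positions of only a constant number of items. We call these items the *seed*.

### 4.1 Trees and betweenness on the line

Call $y_1,\dots,y_m$ a *chain* if $(y_i,y_j,y_l)=1$ for all $i<j<l$. On the line, a chain is a monotone sequence. In a tree, it is an induced caterpillar whose two lowest leaves are $y_1,y_2$.

A chain that begins with two special items $a,a'$ ranks its remaining items. All patterns in this ranking are scores, because $[x<y]=(a,x,y)$ and

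$$
[x<y<z]=\begin{cases}\frac12\big([x<y]+[y<z]-1+(x,y,z)\big)&\text{on the line},\\ [x<y]-(x,z,y)&\text{on trees.}\end{cases}
$$

A move between two such chains is a reinsertion, and every reinsertion is a possible move. A move of $a$ or $a'$ leaves the ranking unchanged, since the ranking can be read from either of them.

Let $x_1,\dots,x_q$ be the items of Section 3.2, listed in a legal order that encodes the initial state. The seed consists of $a,a'$ and $S=\{x_0,x_{q+1},c,p\}$. A switch $c$ or $p$ is *low* if it precedes $x_0$, and *high* if it follows $x_{q+1}$.

For a set $U$, let $\mathrm{Sep}(U)=0$ on the line. On trees, let it be the sum of $(a,x,y)$ over ordered pairs of distinct $x,y\in U$. This sum is maximal exactly when the items of $U$ branch off the path from $a$ to the root at distinct nodes.

**Type A (Seed Constraints).** The first score is $\sum_{x\in S}(a,a',x)+\mathrm{Sep}(S)$. It is maximal exactly when the seed is a chain beginning with $a,a'$. The second is

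$$
-[x_{q+1}<x_0]-[x_0<c<x_{q+1}]-[x_0<p<x_{q+1}]-[x_{q+1}<c<p]-[x_{q+1}<p<c].
$$

At its maximum, $x_0<x_{q+1}$, each switch is low or high, and they are not both high.

**Type B (Range Constraints).** The score is

$$
\sum_{j=1}^q\big((a,x_0,x_j)+(a,x_j,x_{q+1})\big)+\mathrm{Sep}(\{x_1,\dots,x_q\}).
$$

When Types A and B are maximal, all items form a chain, with $x_1,\dots,x_q$ in some order between $x_0$ and $x_{q+1}$.

**Type C (Release Constraint).** The score is $[x_{q+1}<p]$.

**Type D (Sorting Constraints).** The score is $-\sum_{1\le i<j\le q}[p<x_j<x_i]$.

**Type E (Counter Constraints).** The scores are $-\mathrm{Ill}$ and then $-\Psi$.

**Type F (Toll Constraints).** The score is $2Q-(2q+1)[c<x_0]$, where $Q=\sum_{j=0}^q(c,x_j,x_{j+1})$.

**Lemma 4.2.** *If $a,a',p,x_0,x_{q+1},c$ is initially a chain, then every ascent has at least $((R+1)/4)^N$ moves, wherever the other items start.*

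**Proof.** Type A is maximal throughout. Note that $c$ occurs only in Types A and F.

*At the end, $p$ is high.* Type B is maximal at the end. Otherwise some $x_j$ with $1\le j\le q$ is outside the range or, in a tree, shares its branching node with another such item. Placing it immediately after $x_0$ would make all its Type B contributions maximal.

Suppose $p$ is low at the end. Then $x_1,\dots,x_q$ are sorted, since swapping an adjacent inverted pair would improve Type D. If $c$ is low, moving $p$ to the end of the chain improves Type C. If $c$ is high, then $Q=0$, and moving $c$ just before $x_0$ improves Type F by $2(q+1)-(2q+1)=1$. Both cases contradict local optimality. So $p$ ends high and $c$ ends low.

*The ascent passes through the initial state.* Consider the first move that makes $c$ low. It changes the order of $c$ relative to both $x_0$ and $x_{q+1}$, so it is a move of $c$. It must improve Type F, which forces $Q=q+1$ afterwards.

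On the line, $Q=q+1$ says that $c,x_0,\dots,x_{q+1}$ is monotone. In a tree, it says that $x_0,\dots,x_{q+1}$ branch off the path from $c$ to the root at successively higher nodes. Since $c$ is low, the first of these nodes is also the lowest common ancestor of $a$ and $x_0$. In both cases Type B is now maximal and the items are sorted.

Type B remains maximal. As long as $p$ is low, Type C is constant, so Type D stays at its maximum and the items stay sorted. The move that makes $p$ high is a move of $p$, so they are still sorted after it.

From then on, Types A–C are maximal and Type D is identically zero. Hence the ranking remains legal and $\Psi$ never increases. At the end, no single-variable change decreases $\Psi$. This part of the ascent induces a descent, and Lemma 3.2 applies. ∎

### 4.2 Contrastive embeddings in fixed dimension

**Lemma 4.3.** *For each $d\ge1$ there are a finite seed and a nonempty open set $\mathcal U$ of seed configurations in $\mathbb R^d$ with the following property. For all $N$ and $R$, some instance of LocalContrastive-Euclidean on $5N+28R+O_d(1)$ items contains the seed, and every ascent whose seed starts in $\mathcal U$ has at least $((R+1)/4)^N$ moves.*

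The proof is in Appendix A. It uses the same two switches. The switch $p$ assembles a sequence of points at geometrically shrinking scales inside a narrow cone, and $c$ verifies this sequence. On well-separated scales, contrastive triplets express all ranking patterns.

### 4.3 Amplifying the probability

**Proof of Theorem 4.1.** Let $n'=\lfloor n/k\rfloor$, $N=\lfloor n'/20\rfloor$ and $R=4\lfloor n'/400\rfloor-1$. Take $k$ copies of the instance of Lemma 4.2 or 4.3 on disjoint groups of $n'$ items. Unused items occur in no triplet.

Restricted to one group, an ascent of the union is an ascent of that copy. For trees, this holds because every move in an induced subtree extends to the whole tree. In $\mathbb R^d$, the other groups block finitely many locations. This does not affect our proofs, since every move they exhibit has infinitely many possible destinations.

It therefore suffices that one seed starts as its lemma requires. In that case there are at least $((R+1)/4)^N=(n/k)^{\Omega(n/k)}$ moves.

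(a) Extend each seed to a block of 17 items in its group. Any 17 items contain a chain of length six. This is clear on the line, and a binary tree with 17 leaves has a leaf of depth at least five. Now permute the labels uniformly and independently within each block. This preserves the distribution of the start. Conditionally on the original representation, the seeds form the required chains independently, each with probability at least $\gamma=17^{-6}$.

(b) The set $\mathcal U$ contains a product of balls, one for each seed item. Triplets are invariant under translation and scaling, so we may shrink these balls together around a Lebesgue density point of the set where the density of $\mu$ is positive. At a sufficiently small scale, every ball has positive $\mu$-measure. Let $\gamma$ be the product of these measures. The seeds succeed independently, each with probability at least $\gamma$.

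In both cases, all seeds fail with probability at most $(1-\gamma)^k\le e^{-\gamma k}$. ∎

## Conclusion

Counting the combinatorial types of representations gives the correct worst-case bound for local search, up to a constant in the exponent. No pivot rule improves on it, and in the settings of Theorem 4.1 neither does random initialization.

Our random-start bound treats $d$ as fixed. We do not know whether the factor $d$ in the exponent survives with high probability when $d$ grows with $n$. Random starts for betweenness in dimension $d\ge2$, and for gradient descent on the Triplet Loss, are also not covered here.

## References

- D. Arthur and S. Vassilvitskii. How slow is the k-means method? *SoCG*, 2006.
- D. A. Cohen, P. G. Jeavons, A. Kaznatcheev, M. van Marle and S. Vazquez Alferez. Binary constraints on one additional variable can create exponential ascents for local search. arXiv:2605.12425, 2026.
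- J. Horn, D. E. Goldberg and K. Deb. Long path problems. *PPSN III*, 1994.
- A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.
- B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. *CIAC*, 2010.
- A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.
- E.-V. Vlatakis-Gkaragkounis and P. Xiong. On the complexity of finding fixed points for set-valued contractions. arXiv:2609.14101, 2026.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.
- J. Yan, Y. Luo, V. Chatziafratis, I. Panageas, P. Shahkar and S. Stavroulakis. The complexity of finding local optima in contrastive learning. arXiv:2509.16898, 2025.

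## A Omitted proofs for Section 4.2

We prove Lemma 4.3. Coordinates are now numbered from 1, and $e=e_1$. We choose $\Lambda$ large and then $\varepsilon$ small, both depending only on $d$. Every explicitly named location in a triplet denotes a point pinned to within $\varepsilon/10$.

### A.1 The points and their geometry

The seed consists of the pinned points, their helpers, and two switches $c,p$. Each switch $s$ has a *near* ball and a *far* ball, both defined by triplets $(h,s,h')$ with $h,h'$ pinned. The far balls have nominal center $\Lambda e$ and radius $\varepsilon$. The near balls have nominal center $0$, with radius $\varepsilon$ for $p$ and $3\varepsilon$ for $c$. Thus the near ball of $p$ always lies in the interior of that of $c$.

Let $J=2R+3$. The *ladder* is $y_0,\dots,y_{7J+1}$. For $k\le15$, the point $y_k$ is pinned at $3^{-k}e$. For each remaining $y_k$ we add an auxiliary point $y'_k$. The unpinned ladder points, the auxiliary points and the $5N$ counter variables are called *free*.

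For a switch $s$, define the following sets of triplets:

$$
\begin{aligned}
\mathrm{Cone}(s,x)&=\{(m,x,s):m\in\{2\}\times\{\pm100\}^{d-1}\},\\
\mathrm{Cone}'(s,x)&=\{(m,x,s):m\in\{1,3\}\times\{\pm200\}^{d-1}\},\\
\mathrm{Cube}(x)&=\{(x,c,\pm10e_j):1\le j\le d\}.
\end{aligned}
$$

A set *holds* if all its triplets do. A *step* is a triplet $(x,s,y)$ in which $x,y$ are ladder or auxiliary points.

For a variable $x$, let $\sigma_x$ be $0$ for a bit, $1$ for a register $v_i$, and $2$ for a register $u_i$. Put $h_x=2\cdot3^{-7\sigma_x-1}$. For $j=1,2,3$, define

$$
\mathrm{Slab}_j(s,x)=\big(x,\ 2(1-\tfrac j{20})h_xe,\ s\big)+\big(x,\ s,\ 2(1+\tfrac j{20})h_xe\big)-1.
$$

Let $\Omega=\{x:\|x\|\le8d\}$.

**Lemma A.1.** *For suitable $\Lambda$ and $\varepsilon$, the following hold. In (i)–(iv), the switch is near.*

- **(i)** *$\mathrm{Cone}(s,x)$ implies that $\|x-s\|<4.1$ and that $x-s$ is within $2^\circ$ of $e$. It holds for $y_0,\dots,y_{15}$, and for $s+te$ with $0<t\le2$.*
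- **(ii)** *$\mathrm{Cone}'(s,x)$ implies $\mathrm{Cone}(s,x)$ with strict inequalities. It holds for $s+te$ with $0<t\le1$.*
- **(iii)** *If $\mathrm{Cone}(s,x)$, $\mathrm{Cone}(s,y)$ and $(x,s,y)$ hold, then $\|y-s\|\ge1.9\|x-s\|$.*
- **(iv)** *$\mathrm{Cube}(x)$ holds if $\|x\|\le4.5$, and it implies $\|x\|_\infty\le5.1$. For $x\in\Omega$, $\mathrm{Slab}_j(s,x)$ equals 1 if $20|x_1/h_x-1|\le j-\frac13$, and equals 0 if $20|x_1/h_x-1|\ge j+\frac13$.*
- **(v)** *If a switch is far and all free points lie in $\Omega$, then its $\mathrm{Cone}$ and $\mathrm{Cone}'$ triplets hold, its cube and step triplets fail, and its slabs equal 0.*

**Proof.** Put $z=x-s\ne0$. The triplet $(m,x,s)$ says

$$
\|z\|^2\le2\langle m-s,z\rangle. \tag{3}
$$

Write $z_\perp=(z_2,\dots,z_d)$. Choosing the signs of $m$ opposite to those of $z_\perp$ shows that $\mathrm{Cone}(s,x)$ implies

$$
\|z\|^2\le4z_1-200\|z_\perp\|+0.02\|z\|.
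$$

Hence $\|z\|\le4.02$, $\|z_\perp\|\le0.021\|z\|$ and $z_1>0$. The sufficient conditions in (i) and (ii) follow by substituting into (3).

The right side of (3) is a nonconstant affine function of $m$. The anchors of $\mathrm{Cone}$ lie in the interior of the convex hull of those of $\mathrm{Cone}'$. This proves the implication in (ii).

In (iii), the step says $2\langle x-s,y-s\rangle\le\|y-s\|^2$, and the angle between these vectors is at most $4^\circ$.

The triplets in (iv) define halfspaces. As $\varepsilon\to0$, their boundaries converge to the facet hyperplanes of $[-5,5]^d$ and to the hyperplanes $x_1=(1\pm j/20)h_x$.

Finally, (v) holds once distances to the far switch exceed all other distances being compared. ∎

### A.2 Rankings on the ladder

Call the ladder *formed* if $c$ is near, $\mathrm{Cone}(c,x)$ holds for all free $x$, and $(y_{k+1},c,y_k)$ holds for $15\le k\le7J$. Assume this throughout the subsection. By (iii) and the pinned positions, $\|y_k-c\|\ge1.9\|y_{k+1}-c\|$ for every $k$.

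Pin a point $o$ at $-e$, and order points by $\rho(x)=\|x-o\|-\|c-o\|$. By (i),

$$
0.99\|x-c\|\le\rho(x)\le\|x-c\|. \tag{4}
$$

The same bounds hold for $x_1-c_1$.

For $0\le\sigma\le J$, *slot* $\sigma$ is the set where $\rho(y_{7\sigma+1})\le\rho(x)\le\rho(y_{7\sigma})$. The slots are disjoint, and

$$
[x\text{ is in slot }\sigma]=(o,y_{7\sigma+1},x)+(o,x,y_{7\sigma})-1.
$$

Slot $\sigma$ represents gap $J-\sigma$ of Section 3.2, and $y_{7\sigma+4}$ represents the divider $\ell_{J-\sigma}$ for $\sigma<J$. Let $\mathrm{Slots}$ be the score that counts the variables lying in allowed slots. We need four facts.

**The initial state.** Suppose $p$ is near and $\mathrm{Slab}_3(p,x)=1$. Then $x_1\in[\frac56h_x,\frac76h_x]$. Slot $\sigma_x$ is bounded by points pinned at $\frac12h_xe$ and $\frac32h_xe$. By (4), $x$ lies in this slot, which encodes its initial value.

**Every value is available.** By continuity and (4), each slot contains $c+te$ for an interval of values $t\in(0,2]$. These points satisfy $\mathrm{Cone}(c,\cdot)$ and $\mathrm{Cube}(\cdot)$.

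**Only its own move changes a variable's slot.** Five ladder points lie strictly between any two consecutive slots. By (4), they also separate the two slots, within the cone, in the first coordinate. A change of slot therefore reverses the order of first coordinates between the variable and at least five points. Moving one other point cannot do this.

**The cost is a score.** Suppose $\mathrm{Slots}$ is maximal. For any two items in a pattern of $\Psi$, the distances from $c$ differ by a factor of at least $0.99\cdot1.9^3>5$. Hence $[x<y]=(o,x,y)$, without ties.

Let $X,Y,Z$ be the vectors from $c$ to three such items, in increasing order of length. Then

$$
\|X-Y\|\le1.2\|Y\|<4\|Y\|\le\|Y-Z\|,
$$
$$
\|X-Z\|^2-\|Y-Z\|^2\ge-\|Y\|^2+2\|Z\|\big(0.9\|Y\|-0.2\|Y\|\big)>0.
$$

So there are no ties, and for any labeling $x,y,z$ of the three items,

$$
(x,y,z)=[z\text{ last}]+[z<y<x]=[z<y]+[z\text{ last}]-[y\text{ last}].
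$$

The differences of the three "last" indicators are thus scores. Their sum is 1, so each is a score. Finally, $[x<y<z]=[x<y]-[y\text{ last}]$. Therefore $\Psi$ is a score. Neither $\Psi$ nor $\mathrm{Slots}$ involves $c$ or $p$.

### A.3 The instance

**Type A (Seed Constraints).** The first score is the sum of the pin triplets. The second is the sum of the four ball triplets of the switches. The third is $-[c\text{ and }p\text{ are both far}]$. When the first two are maximal, we can express it by

$$
[s\text{ far}]=(s,\Lambda e,0),\qquad 2[\text{both far}]=(c,p,\Lambda e/2)+[c\text{ far}]+[p\text{ far}]-1.
$$

**Type B (Range Constraints).** Add $(0,x,7de)$ for every free $x$. This triplet implies $x\in\Omega$. When $c$ is near, it follows from $\mathrm{Cube}(x)$.

**Type C (Ladder Constraints).** Add the triplets of $\mathrm{Cone}(c,x)$ and $\mathrm{Cube}(x)$ for every free $x$, and the steps $(y_{k+1},c,y_k)$ for $15\le k\le7J$. Subtract $T\,[c\text{ near}]$, where $T$ is the number of cube and step triplets added.

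**Type D (Release Constraint).** The score is $[p\text{ far}]$.

**Type E (Holding Constraints).** The score is the sum of $\mathrm{Slab}_3(p,x)$ over all variables.

**Type F (Assembly Constraints).** There is one score for each free point, in the order $y'_{16},y_{16},y'_{17},y_{17},\dots$, followed by the variables. The score of $x$ is the sum of the triplets of $\mathrm{Cone}'(p,x)$ and one further term. For a variable, this term is $\mathrm{Slab}_1(p,x)$. Otherwise it is $(x,p,y)$, where $y$ precedes $x$ in the list $y_{15},y'_{16},y_{16},\dots$.

**Type G (Counter Constraints).** The scores are $\mathrm{Slots}$ and then $-\Psi$.

**Type H (Toll Constraints).** The score is $2\sum_x\mathrm{Slab}_2(c,x)-(10N-1)[c\text{ near}]$, with the sum over the $5N$ variables.

The seed does not depend on $N$ or $R$. Let $\mathcal U$ be a small open set of seed configurations in which all pins hold with the required precision, $c$ is far and $p$ is near.

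### A.4 Proof of Lemma 4.3

Consider an ascent whose seed starts in $\mathcal U$. Type A is maximal throughout. The switch $c$ occurs only in Types A, C and H. The switch $p$ occurs only in Types A, D, E and F.

*At the end, $p$ is far.* Type B is maximal at the end, since any free point can move close to the origin. Suppose $p$ is near at the end. Then $c$ is far, for otherwise moving $p$ far would improve Type D. By (v), Type C is unchanged by moves of free points within $\Omega$.

We claim that all Type F scores are maximal. Otherwise take the first point $x$ whose score is not, and move it to $p+te$. Choose $t>0$ sufficiently small for a ladder or auxiliary point, and $t$ close to $h_x$ for a variable. By (ii) and (iv), its score becomes maximal. Types A–D are unchanged, Type E does not decrease, and earlier Type F scores do not involve $x$. The move would be improving, which proves the claim.

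By (ii), every $\mathrm{Cone}(p,x)$ now holds strictly. Applying (iii) twice gives $\|y_k-p\|\ge3.6\|y_{k+1}-p\|$ for $k\ge15$, so each $(y_{k+1},p,y_k)$ also holds strictly. All free points have norm below $4.5$.

Now move $c$ sufficiently close to $p$. All Type C triplets then hold, so that score changes by $T-T=0$. By (iv), every $\mathrm{Slab}_2(c,x)$ equals 1, so Type H rises from 0 to 1. This contradicts local optimality. Hence $p$ ends far and $c$ ends near.

*The switch $c$ verifies the configuration.* Consider the first move that takes $c$ from far to near. At this time $p$ is near. The move brings $c$ closer to every cone anchor, so no cone triplet changes from false to true. At most $T$ other Type C triplets do, and the move pays $T$.

Type C cannot decrease. Therefore it is unchanged, all its cube and step triplets hold after the move, and no cone triplet is lost. The cube triplets imply that Type B is maximal. By (v), all cone triplets held before the move, so they still hold.

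Since the move is improving, it must raise Type H above 0. This forces $\mathrm{Slab}_2(c,x)=1$ for every variable. By (iv), Type E is maximal.

*The counter runs.* From now on Type B stays maximal. Given Types A and B, the Type C score is at most the number of its cone triplets. Equality holds exactly when $c$ is far or all Type C triplets hold. This maximum has been attained, so it persists. In particular, the ladder is formed whenever $c$ is near.

Type E stays maximal until $p$ moves far. At that move $c$ is near, so by Section A.2 the variables encode the initial state. Afterwards $p$ stays far, $c$ stays near, and Types E and F are constant by (v). Hence $\mathrm{Slots}$ stays maximal and $\Psi$ never increases.

By Section A.2, each move changes at most one variable, and every single-variable change can be made while preserving all scores above $-\Psi$. The rest of the ascent therefore induces a descent. Lemma 3.2 completes the proof. ∎
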